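# A √m LOWER BOUND FOR PATH-FOLLOWING WITH INDIVIDUALLY TAILORED PENALTY/BARRIER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

General penalty/barrier methods may treat each of the $m$ constraints of a linear program by its own generating function. We allow these functions to depend arbitrarily on all constraint data, but not on the objective. We consider path-following methods that move along segments or polynomial arcs of bounded degree and keep every slack within a fixed factor of its value on the path. For an explicit polyhedron in $\mathbb{R}^9$ and any positive, strictly monotone generating functions that decay at least like that of the logarithmic barrier, some objective forces $\Omega(\sqrt m)$ steps while the parameter falls by a bounded factor. For barriers lying between the logarithm and a fixed power, with arbitrary weights, the objective can be taken from a list fixed in advance. The bound then becomes $\Omega(\sqrt m\,L)$ for coefficients of $L$ bits, where $L$ may have any order between $\log m$ and $\sqrt m$. Thus, within this class of methods, the plain logarithmic barrier has the optimal worst-case order.

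**Keywords:** penalty/barrier, interior point methods, linear programming, lower complexity bounds.

**Mathematics Subject Classification:** 90C05, 90C51, 90C60, 49M15.

## 1 Introduction

We study the number of steps that penalty/barrier path-following methods need for problems

$$
c^Tx\to\min!\quad\text{subject to}\quad x\in G:=\{x\in\mathbb{R}^n:\ w_i(x):=b_i-a_i^Tx\ge0,\ i=1,\dots,m\}. \tag{1}
$$

In Grossmann's framework [5] every constraint has its own generating function $\psi_i$, and the path $x(s)$ consists of the minimizers of

$$
F(x,s)=c^Tx+\sum_{i=1}^m\varphi_i(-w_i(x),s),\qquad \frac{\partial}{\partial t}\varphi_i(t,s)=\psi_i(t/s). \tag{2}
$$

Under nondegeneracy assumptions, [5] obtains local linear convergence with one Newton step per parameter value. The admissible reduction factor for $s$ depends on constants of the problem. This leaves open how much a good choice of the $\psi_i$ can gain.

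There is reason to hope for a large gain. The logarithmic barrier needs $O(\sqrt m)$ steps to halve $s$ (cf. [10, 11]). The universal barrier [10] needs $O(\sqrt n)$ steps, and the computable barrier of Lee and Sidford [7] achieves this up to logarithmic factors. These two barriers depend on the constraint data, and they also couple the constraints. We show that dependence on the data is not sufficient.

We let the $\psi_i$ be chosen with complete knowledge of all $a_i,b_i$ and with unlimited effort, but before the objective is given. For strictly feasible $x(s)$ and a fixed integer $\Lambda\ge1$ put

$$
\mathcal N_\Lambda(s):=\{x:\ \Lambda^{-1}w_i(x(s))\le w_i(x)\le\Lambda\, w_i(x(s)),\ i=1,\dots,m\}. \tag{3}
$$

A continuous curve *follows the path over* $[s_-,s_+]$ if it starts in $\mathcal N_\Lambda(s_+)$, ends in $\mathcal N_\Lambda(s_-)$, and lies in the union of the sets $\mathcal N_\Lambda(s)$, $s_-\le s\le s_+$. For $\Lambda\geq2$ these sets contain the usual short-step neighborhoods. A *step* is a segment or a polynomial arc of bounded degree. For explicit polyhedra in dimension $n=9$ we prove the following.

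- For all positive, strictly increasing $\psi_i$ with $\psi_i(-r)=O(1/r)$ as $r\to\infty$, some objective forces $\Omega(\sqrt m)$ steps on an interval with $s_+/s_-=O(1)$. If the tails of the $\psi_i$ are also almost monotone (condition (B) below), the bound is $\Omega(\sqrt m\,\ln(s_+/s_-))$, with $\ln(s_+/s_-)$ of any order up to $\sqrt m$ (Theorem 2).
- For barriers between the logarithm and a fixed power (condition (C) below), the objective belongs to a list that does not depend on the barriers. This gives $\Omega(\sqrt m\,L)$ steps for coefficients of $L$ bits, with $L$ of any order between $\log m$ and $\sqrt m$. At the upper end of this range the list has only two members (Corollary 2).
- For inverse barriers of bounded order $p\ge1$, one of two fixed objectives forces $\Omega(m)$ steps on an interval with $s_+/s_-=O(1)$, whatever the weights are (Theorem 3).

The closest earlier lower bounds concern the unweighted logarithmic barrier. Redundant Klee–Minty cubes [4, 8, 9] come close to the order $\sqrt m$, in growing dimension. We take from them the idea that many parallel constraints can press the path against the boundary. Those examples do not survive tailoring, since the weight $1/h$ undoes an $h$-fold repetition. The examples of [1, 3] exclude strongly polynomial bounds, in [3] for every self-concordant barrier. They use coefficients of exponential length and do not address the factor $\sqrt m$. Counting the pieces of a curve in a neighborhood of the path is the approach of [1, 2, 3]. Upper bounds for inverse barriers are given in [6].

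Our construction gives the constraints two roles. They form two groups. On some faces of $G$ the first group supplies a polygonal wall and the second group presses the path against it. On other faces the roles are exchanged. Strengthening a wall therefore strengthens the pressure elsewhere, and the heavier group always finds a light wall.

## 2 Individual penalty/barrier embeddings

All paths below are strictly feasible, so only the functions $\rho_i(r):=\psi_i(-r)$, $r>0$, matter. Besides (2) we treat the classical auxiliary function $c^Tx+s\sum_i\theta_i(w_i(x))$ with $\theta_i'=-\rho_i$. Put

$$
\eta_i(w,s):=\rho_i(w/s)\quad\text{(scaled form (2))},\qquad \eta_i(w,s):=s\rho_i(w)\quad\text{(classical form)}.
$$

A strictly feasible point $x(s)$ minimizes the auxiliary function if and only if

$$
c=\sum_{i=1}^m y_i(s)\nabla w_i,\qquad y_i(s):=\eta_i(w_i(x(s)),s). \tag{4}
$$

We always assume (A), and sometimes also (B) or (C):

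- **(A)** Each $\rho_i$ is continuous, positive and strictly decreasing, and $r\rho_i(r)$ is bounded as $r\to\infty$.
- **(B)** There is $r_0>0$ with $\tilde r\rho_i(\tilde r)\le 2r\rho_i(r)$ for all $i$ and all $r_0\le r\le\tilde r$.
- **(C)** For a fixed integer $Q\ge1$ and all $i$, the function $r\rho_i(r)$ is nonincreasing and $r^Q\rho_i(r)$ is nondecreasing on $(0,\infty)$.

The logarithmic barrier $\rho(r)=1/r$ satisfies (C), and so does the $p$-th power barrier $\rho(r)=r^{-p-1}$ for $0<p\le Q-1$. The exponential penalty and the smoothed exact penalty of [5] satisfy (B). Each constraint may have a different type and arbitrary positive weights and scale factors. The power loss functions of [5] vanish on $G$ and are not covered.

We now define the test problems. Let $\Lambda,N,K,T$ be positive integers with $T\le2^{16}\Lambda^2N$, and set

$$
M:=KN,\qquad\tau:=2^{-K},\qquad\Delta:=2^{K+17}\Lambda^2N^2,\qquad\kappa:=\Delta^{-5}.
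$$

Then $T\le\Delta/4$ and $16\Lambda/\tau\le\Delta$. Define a grid $\tau=t_0<\dots<t_M=1$ by

$$
t_{kN+i}:=2^{k-K}(1+i/N),\qquad 0\le k<K,\quad 0\le i\le N.
$$

The variables are $x=(u,v,z_1,z_2,\lambda;\,u',v',z_1',z_2',\lambda')$ with $\lambda+\lambda'=1$. Eliminating $\lambda'$ gives $n=9$. The group $I_1$ consists of the slacks

$$
w_{l,b}:=\frac{v}{t_b}-2u+t_b\lambda+\Delta(z_2-2lz_1+l^2\lambda)+\kappa u',\qquad 1\le l\le T,\quad 0\le b\le M, \tag{5}
$$

$$
\hat w_k:=z_2-(2k+1)z_1+k(k+1)\lambda+\kappa u',\qquad 0\le k\le T, \tag{6}
$$

$$
\kappa u',\quad\kappa u'+\kappa^2v',\quad\kappa u'+\kappa^2z_1',\quad\kappa u'+\kappa^2z_2',\quad\kappa u'+\kappa^2\lambda'. \tag{7}
$$

The group $I_2$ is the mirror image of $I_1$, obtained by exchanging primed and unprimed variables. Altogether

$$
m=2T(M+2)+12.
$$

We call the slacks (5) with a fixed $l$ the $l$-th *wall*.

For $1\le j\le T$ let $Z_j$ be the sum of $\hat w_{j-1}$, $\hat w_j$ and the five slacks (7). We use the objectives

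$$
f_j(x):=\beta v+R\,Z_j(x),\qquad R\ge\Delta^{28}\beta>0, \tag{8}
$$

and their mirror images. The second term drives $x$ towards

$$
\bar x:=(u,v,j,j^2,1;\,0,0,0,0,0).
$$

At this point

$$
w_{l,b}(\bar x)=\frac{v-u^2+(u-t_b)^2}{t_b}+\Delta(l-j)^2,\qquad
|w_i(\bar x)-\kappa u|\le\kappa^2(|v|+T^2)\quad(i\in I_2). \tag{9}
$$

So the $j$-th wall consists of tangents of the parabola $v=u^2$, the other walls are far away, and all of $I_2$ acts almost like the constraint $u\ge0$.

**Lemma 1.** *The set $G$ has strictly feasible points, and for an objective (8) the following hold.*

(i) *All $x\in G$ and all $i$ satisfy $|w_i(x)-w_i(\bar x)|\le\Delta^{15}Z_j(x)$. The lower level sets of $f_j$ in $G$ are bounded.*

(ii) *Let $y\ge0$ satisfy $\nabla f_j=\sum_iy_i\nabla w_i$, and put $Y:=\sum_{i\in I_2}y_i$. Then*

$$
\sum_{l,b}y_{l,b}=\frac{\kappa Y}{2},\qquad\frac{\beta\tau}{\kappa}\le Y\le\frac{2\beta}{\kappa},\qquad\sum_{i=1}^my_i\le9R. \tag{10}
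$$

(iii) *If, in addition, $x\in G$ and $\sum_iy_iw_i(x)\le\Delta^{-27}R$, then $Z_j(x)\le\Delta^{-26}$.*

**Proof.** Let $e$ be the direction with $u=u'=1$, $v=v'=3$ and all other components zero. Every slack grows along $e$ at rate at least $\kappa$. Hence strictly feasible points exist.

(i) Each of the seven summands of $Z:=Z_j(x)$ lies in $[0,Z]$. By (7), all primed variables have modulus at most $\Delta^{10}Z$, and so does $\lambda-1$. Further,

$$
z_1-j\lambda=\tfrac12(\hat w_{j-1}-\hat w_j),\qquad z_2-2jz_1+j^2\lambda=\tfrac12(\hat w_{j-1}+\hat w_j)-\kappa u'.
$$

Hence every coordinate of $x-\bar x$ has modulus at most $\Delta^{12}Z$. The moduli of the coefficients of each slack add up to at most $\Delta^3$. This proves the first claim.

On $G$ we have $u\ge0$. Since $w_{j,M}(\bar x)=v-2u+1$, we obtain

$$
v\ge2u-1-\Delta^{15}Z,\qquad f_j(x)\ge\beta(2u-1)+RZ/2. \tag{11}
$$

A bound on $f_j$ therefore bounds $u$ and $Z$, then $v$, and then $x$.

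(ii) Comparing the coefficients of $u$ gives the equation in (10). The coefficients of $v$ give $\beta=\sum_{l,b}y_{l,b}/t_b+\kappa^2y_*$, where $y_*$ is one multiplier from $I_2$. Thus

$$
\kappa Y/2\le\beta\le\kappa Y/(2\tau)+\kappa^2Y\le\kappa Y/\tau.
$$

Differentiation along $e$ gives $\kappa\sum_iy_i\le3\beta+R(7\kappa+3\kappa^2)\le9\kappa R$.

(iii) The point $\tilde x=(0,0,j,j^2,1;0,0,0,0,0)$ is feasible and $f_j(\tilde x)=0$. Hence

$$
f_j(x)=\sum_iy_i\big(w_i(x)-w_i(\tilde x)\big)\le\Delta^{-27}R.
$$

By (11), $Z\le2(\Delta^{-28}+\Delta^{-27})\le\Delta^{-26}$. ∎

From now on we assume one of three cases:

- **Case I:** scaled form, and $K=1$.
- **Case II:** scaled form, and (B) holds.
- **Case III:** scaled or classical form, and (C) holds.

Write $P_k(w,s):=\sum_{i\in I_k}\eta_i(w,s)$ and $P_k(r):=\sum_{i\in I_k}\rho_i(r)$. The next lemma selects the heavier group. It bounds the multipliers of the other group by functions that do not depend on $s$.

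**Lemma 2.** *Let $h_0:=2\Delta^{-2}$. After exchanging the two groups if necessary, there are numbers $Y_0>0$, $0<s_-<s_+$ and positive nonincreasing functions $\chi_i$, $i\in I_1$, on $[h_0,\infty)$ with*

$$
\sum_{i\in I_1}\chi_i(h)\le 32/h \tag{12}
$$

*and the following properties. For $s\in[s_-,s_+]$ the equations*

$$
P_2(\omega_-,s)=2Y_0/\tau,\qquad P_2(\omega_+,s)=Y_0
$$

*have solutions $\omega_\pm=\omega_\pm(s)$, and*

$$
\kappa\Delta^{-2}\le\omega_-<\omega_+\le\kappa\Delta,\qquad\omega_-(s_+)=2\Lambda\kappa,\qquad\omega_+(s_-)=\frac{\tau\kappa}{2\Lambda}. \tag{13}
$$

*For these $s$ and all $i\in I_1$, $h\ge h_0$, $u\ge\omega_-/(2\kappa)$,*

$$
\eta_i(hu,s)\le\kappa\max\{Y_0,P_2(2\kappa u,s)\}\,\chi_i(h). \tag{14}
$$

*Moreover,*

$$
s_+/s_-\le32\Lambda^24^K\ \text{ (scaled form)},\qquad s_+/s_-\le(32\Lambda^24^K)^Q\ \text{ (classical form)}. \tag{15}
$$

*In Cases I and II both $Y_0$ and $s_+$ can be made arbitrarily small. In Case III one can take $Y_0=\tau/\kappa$.*

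**Proof.** In each case we find continuous increasing solutions $\omega_\pm(s)$, $s>0$, with range $(0,\infty)$ and $\omega_+\le8\omega_-/\tau$. We then define $s_\pm$ by the equations in (13). On $[s_-,s_+]$ this gives $\omega_+\le16\Lambda\kappa/\tau$ and $\omega_-\ge\tau^2\kappa/(16\Lambda)$, which proves (13). The arguments in (14) then satisfy

$$
hu\ge w^*:=\kappa\Delta\ge\omega_+.
$$

In the scaled form we shall have $\omega_\pm=r_\pm s$. Then $s_+/s_-=4\Lambda^2r_+/(\tau r_-)$, which gives (15).

*Case I.* Here $\tau=1/2$. Fix any $r_0>0$ and put $E(r):=r(P_1(r)+P_2(r))$. By (A) there is $r_-\ge r_0$ with $E(r_-)\ge\frac12\sup_{r\ge r_0}E(r)$. Number the groups so that $P_2(r_-)\ge P_1(r_-)$. Put $Y_0:=P_2(r_-)/4$ and define $r_+$ by $P_2(r_+)=Y_0$. Then

$$
E(r)\le16r_-Y_0\qquad\text{for } r\ge r_-.
$$

In particular $r_+\le16r_-$. The functions

$$
\chi_i(h):=\frac{\rho_i(r_-h/(2\kappa))}{\kappa Y_0}
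$$

satisfy (14) by monotonicity, and (12) by the bound on $E$. Both $Y_0$ and $s_+$ tend to zero as $r_0\to\infty$.

*Cases II and III.* We first find numbers $\pi_i>0$, independent of $s$, such that

$$
\sum_{i\in I_1}\pi_i\le1,\qquad w\,\eta_i(w,s)\le2\pi_i\,\omega_+Y_0\quad(i\in I_1,\ w\ge w^*,\ s_-\le s\le s_+). \tag{16}
$$

In the scaled form take $Y_0$ with $2Y_0/\tau<\min_kP_k(r_0)$. In Case II we may increase $r_0$, which makes $Y_0$ and $s_+$ small. In Case III, (B) holds for every $r_0$ and $\rho_i(0+)=\infty$, so $Y_0=\tau/\kappa$ is admissible. Define $r_+$ by $\max_kP_k(r_+)=Y_0$, and number the groups so that $P_2(r_+)=Y_0$. Define $r_-\in(r_0,r_+)$ by $P_2(r_-)=2Y_0/\tau$. Then (B) gives $r_+\le4r_-/\tau$. It also gives (16) with $\pi_i:=\rho_i(r_+)/Y_0$.

In the classical form take $Y_0=\tau/\kappa$ and number the groups so that $P_2(w^*)\ge P_1(w^*)$. By (C), the solutions $\omega_\pm(s)$ exist, $\omega_+\le2\omega_-/\tau$, and $s_+/s_-\le(2/\tau)(4\Lambda^2/\tau)^Q$. With $\pi_i:=\rho_i(w^*)/P_2(w^*)$ and $w\ge w^*$ we have

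$$
w\,\eta_i(w,s)\le w^*\eta_i(w^*,s)=\pi_iw^*P_2(w^*,s)\le\pi_i\omega_+Y_0.
$$

So (16) holds again.

In both forms,

$$
\max\{Y_0,P_2(2\kappa u,s)\}\ge\frac{\omega_+Y_0}{4\kappa u}. \tag{17}
$$

This is clear for $2\kappa u\ge\omega_+$, and it follows from (B) or (C) for $\omega_-\le2\kappa u\le\omega_+$. By (16) and (17), the functions $\chi_i(h):=8\pi_i/h$ satisfy (12) and (14). ∎

## 3 Oscillation of the path

We number the groups as in Lemma 2. If they had to be exchanged, the objectives below are the mirror images of (8). Let $u(s)$ be the $u$-coordinate of $x(s)$, and put $Y(s):=\sum_{i\in I_2}y_i(s)$.

**Lemma 3.** *The quantities in Lemma 2 and the number $R$ can be chosen such that, with $\beta:=\kappa Y_0/\tau$, the following holds for every objective $f_j$. The path exists and is strictly feasible for all $s>0$, and for $s\in[s_-,s_+]$:*

(i) *$|w_i(x)-w_i(\bar x)|\le\kappa^2$ for all $x\in\mathcal N_\Lambda(s)$ and all $i$;*

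(ii) *$\omega_-/2\le\kappa u(s)\le2\omega_+$;*

(iii) *if $i\in I_1$, $h\ge h_0$ and $w_i(x(s))\ge h\,u(s)$, then $y_i(s)\le\kappa Y(s)\chi_i(h)$.*

*In Case III one can take $\beta=1$ and $R=\Delta^{35Q}$.*

**Proof.** Applying (14) with $u=\omega_+/\kappa$ and $h=128$ gives

$$
P_1(128\Delta,s)\le\kappa Y_0/4,\qquad s\in[s_-,s_+]. \tag{18}
$$

We first prove that the path exists and that

$$
\sum_iy_i(s)\,w_i(x(s))\le\Delta^{-27}R,\qquad s\in[s_-,s_+]. \tag{19}
$$

In Case III take $Y_0=\tau/\kappa$ and $R=\Delta^{35Q}$, so that $\beta=1$. The barrier terms tend to $+\infty$ at the boundary of $G$ and decrease at most logarithmically at infinity. By Lemma 1(i), $f_j$ grows linearly on $G$. Hence the strictly convex auxiliary function has a unique minimizer.

Put $\epsilon:=\Delta^{-28}$. By (13) and (18), $\sum_i\eta_i(128\Delta,s)\le2Y_0\le\Delta^5$. Thus (C) yields

$$
\sum_i\eta_i(\epsilon,s)\le(128\Delta^{29})^Q\Delta^5\le R.
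$$

If $w_i\le\epsilon$, then $y_iw_i\le\epsilon y_i$. Otherwise $y_iw_i\le\epsilon\,\eta_i(\epsilon,s)$ by (C). With (10), the sum in (19) is at most $10\epsilon R$, as required.

In Cases I and II put $R:=\frac1{10}\min_i\rho_i(1)$, and take $Y_0$ so small that $R\ge\Delta^{28}\beta$. Replace $\rho_i(r)$ by $\rho_i(1)/r$ for $r<1$. The modified problem has a path by the argument above. By (10), its multipliers satisfy $y_i\le9R<\rho_i(1)$, so that $w_i/s>1$. Hence it is also the path of the original embedding. The sum in (19) is at most $s\sum_i\sup_{r\ge1}r\rho_i(r)$. This proves (19) if $s_+$ is small enough.

(i) By (19) and Lemma 1(iii), every $x\in\mathcal N_\Lambda(s)$ has $Z_j(x)\le\Lambda\Delta^{-26}$. Now apply Lemma 1(i).

(ii) We omit the argument $s$. By (10), $Y_0\le Y\le2Y_0/\tau$, and the wall multipliers add up to at least $\kappa Y_0/2$. By (18), some wall slack is therefore less than $128\Delta$. Together with (9), (11) and (i), this gives $|v|\le2u+129\Delta$. Put $\sigma:=\omega_-/\kappa\ge\Delta^{-2}$. For $i\in I_2$ we obtain

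$$
|w_i/\kappa-u|\le\kappa(|v|+T^2+1)\le2\kappa u+\Delta^{-3}\le(u+\sigma)/10.
$$

Since $Y\le P_2(\omega_-,s)$, some $i\in I_2$ has $w_i\ge\omega_-$. Hence $\sigma\le2u$, and consequently

$$
\kappa u/2\le w_i\le2\kappa u,\qquad i\in I_2. \tag{20}
$$

Since $Y\ge P_2(\omega_+,s)$, some $i\in I_2$ has $w_i\le\omega_+$. Thus $\kappa u\le2\omega_+$.

(iii) By (20), $Y\ge\max\{Y_0,P_2(2\kappa u,s)\}$. The claim follows from (14). ∎

We can now show that the path enters many corners of one wall. To detect this we use the quadratic function

$$
g(x):=v-(1-\alpha)u^2,\qquad\alpha:=\frac1{32N^2}.
$$

**Theorem 1.** *Let $KT\ge2^{16}\Lambda^2N$, and let (A) and one of the Cases I–III hold. Then there are an objective of the form (8), or a mirror image of one, and an interval $[s_-,s_+]$ satisfying (15) with the following property. The path is strictly feasible, and every curve that follows it over $[s_-,s_+]$ passes successively through $M+1$ points at which $g$ is alternately positive and negative. In Case III one can take $\beta=1$ and $R=\Delta^{35Q}$.*

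**Proof.** Choose all quantities as in Lemma 3. It remains to select $j$. For odd $\ell\geq1$ put

$$
h_\ell:=\frac{\alpha\ell^2}{2\Lambda^2}=\frac{\ell^2}{64\Lambda^2N^2}\ge h_0,
$$

and define

$$
\Sigma_{j,a}:=\sum_{b=0}^M\chi_{j,b}\big(h_{|2a-1-2b|}\big),\qquad1\le j\le T,\quad1\le a\le M.
$$

For fixed $b$, each odd $\ell$ arises from at most two values of $a$. By (12),

$$
\sum_{j,a}\Sigma_{j,a}\le2\sum_{\ell\text{ odd}}\frac{32}{h_\ell}<2^{13}\Lambda^2N^2.
$$

So fewer than $2^{15}\Lambda^2N^2\le TM/2$ pairs $(j,a)$ have $\Sigma_{j,a}\ge1/4$. Fix $j$ such that $\Sigma_{j,a}<1/4$ for at least $M/2$ indices $a$, and call these indices *good*. We use the objective $f_j$.

Put $u_a:=(t_{a-1}+t_a)/2$. Let $x\in\mathcal N_\Lambda(s)$ with $s\in[s_-,s_+]$. Since $\kappa u$ is one of the slacks, the coordinate $u$ of $x$ is within the factor $\Lambda$ of $u(s)$. We claim that

$$
g(x)>0\ \text{ if } u=t_b\text{ for some } b,\qquad g(x)<0\ \text{ if } u=u_a\text{ with } a\text{ good}. \tag{21}
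$$

If $u=t_b$, then (9) and Lemma 3(i) give $(v-u^2)/u\ge-\kappa^2$. As $\kappa^2\le\alpha\tau/2$, it follows that $g(x)\ge u(\alpha u-\kappa^2)>0$.

Now let $u=u_a$ and suppose $g(x)\ge0$. In the sequence $t_0<u_1<t_1<\dots<u_M<t_M$, two neighbors differ by at least $1/(4N)$ times the larger one. With $\ell=|2a-1-2b|$ this implies

$$
(u-t_b)^2\ge2\alpha u^2,\qquad|\ln(t_b/u)|\ge\frac{\ell}{4N}.
$$

Using $v-u^2\ge-\alpha u^2$ and the inequality $(\theta-1)^2/\theta\ge(\ln\theta)^2$ for $\theta>0$, we get

$$
w_{j,b}(\bar x)\ge\frac{(u-t_b)^2}{2t_b}\ge\frac u2\Big(\ln\frac{t_b}{u}\Big)^2\ge\alpha\ell^2u.
$$

By Lemma 3(i), $w_{j,b}(x)\ge\alpha\ell^2u/2$. By (3), therefore, $w_{j,b}(x(s))\ge h_\ell\,u(s)$.

For $l\ne j$ we use (9), Lemma 3(i) and $u(s)\le\Lambda$ to obtain

$$
w_{l,b}(x(s))\ge w_{j,b}(x(s))+\Delta-2\kappa^2\ge\frac{\Delta}{2\Lambda}\,u(s).
$$

Now (10), Lemma 3(iii) and (12) yield

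$$
\frac12=\frac1{\kappa Y(s)}\sum_{l,b}y_{l,b}(s)\le\Sigma_{j,a}+\frac{64\Lambda}{\Delta}<\Sigma_{j,a}+\frac14.
$$

Hence $a$ is not good. This proves (21).

By Lemma 3(ii) and (13), $u\ge1$ on $\mathcal N_\Lambda(s_+)$ and $u\le\tau$ on $\mathcal N_\Lambda(s_-)$. A curve that follows the path thus passes successively through the levels $u=t_M,u_M,t_{M-1},\dots,t_0$. Since there are at least $M/2$ good indices, (21) gives $M+1$ points with alternating signs. ∎

## 4 Path-following methods

Theorem 1 restricts every method whose trajectory stays in the neighborhoods (3), regardless of how its directions, step sizes and parameters are computed.

**Theorem 2.** *Let $1\le K\le2^{16}\Lambda^2N$ and $T=\lceil2^{16}\Lambda^2N/K\rceil$. Then the polyhedron $G\subset\mathbb{R}^9$ has $m$ constraints with*

$$
2^{17}\Lambda^2N^2\le m\le2^{20}\Lambda^2N^2.
$$

*For every embedding that satisfies (A) and one of the Cases I–III, there are an objective and an interval $[s_-,s_+]$ satisfying (15) with the following property. Every curve that follows the path over this interval and consists of polynomial arcs of degree at most $d$ has at least*

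$$
\frac{KN+1}{2d+1}\ \ge\ \frac{K\sqrt m}{2^{10}\Lambda\,(2d+1)} \tag{22}
$$

*arcs.*

**Proof.** The bounds on $m$ follow from $2^{16}\Lambda^2N\le KT\le2^{17}\Lambda^2N$. On each arc, $g$ is a polynomial of degree at most $2d$ in the curve parameter. So an arc contains at most $2d+1$ of the points from Theorem 1. ∎

In the scaled form (15) gives $\ln(s_+/s_-)\le K\ln(128\Lambda^2)$. For fixed $\Lambda$ and $d$, the bound (22) is therefore $\Omega(\sqrt m\,\ln(s_+/s_-))$.

We apply this to the method of [5], with the last parameter cut off at $\varepsilon$. Here the $\psi_i$ are assumed to be differentiable.

### One-step path-following algorithm

**Step 1.** Choose $s_0>\varepsilon>0$, $\nu\in(0,1)$ and $x_0\in\mathcal N_\Lambda(s_0)$. Put $k:=0$.

**Step 2.** Put $x_{k+1}:=x_k-\nabla^2_{xx}F(x_k,s_k)^{-1}\nabla_xF(x_k,s_k)$.

**Step 3.** Stop if $s_k=\varepsilon$. Otherwise put $s_{k+1}:=\max\{\nu s_k,\varepsilon\}$, increase $k$ and return to Step 2.

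**Corollary 1.** *In Theorem 2 let $K=1$ and $N\ge10$, and let the scaled embedding satisfy (A). There are an objective and values $s_0>\varepsilon$ for which the inclusions $x_k,x_{k+1}\in\mathcal N_\Lambda(s_k)$ can hold at every step only if*

$$
1-\nu\le\frac{6\cdot2^{10}\Lambda\ln(128\Lambda^2)}{\sqrt m}.
$$

**Proof.** Take $s_0=s_+$ and $\varepsilon=s_-$. The sets (3) are convex, so the polygon through the iterates follows the path. It has at most $2+\ln(128\Lambda^2)/\ln(1/\nu)$ segments, and at least $(N+1)/3$ by (22). Hence $1-\nu\le\ln(1/\nu)\le6\ln(128\Lambda^2)/N$. ∎

This is compatible with the local theorem of [5], where $s_0$ must be small in dependence on the objective.

In Cases I and II the ratio $R/\beta$ depends on the embedding, and we have no bound for it. In Case III all data are explicit.

**Corollary 2.** *Fix $\Lambda$, $Q$ and $d$, and let $\log_2N\le K\le2^{16}\Lambda^2N$ in Theorem 2. The constraints and the $2T$ objectives given by $v+\Delta^{35Q}Z_j$, $1\le j\le T$, and their mirror images have rational coefficients of at most $L=O(K)$ bits each. For every embedding satisfying (C), in scaled or classical form, one of these objectives forces $\Omega(\sqrt m\,L)$ arcs. For $K=2^{16}\Lambda^2N$ there are only two objectives, and $\Omega(m)$ arcs are needed.*

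**Proof.** Every coefficient is a quotient of integers with $O(Q\ln\Delta)$ bits. Apply Theorems 1 and 2. In the last case $T=1$. ∎

For power barriers the construction gives a larger bound.

**Theorem 3.** *Let $T=K=1$, so that $m=2N+16$. Assume (C), in scaled or classical form, and let all functions $r^2\rho_i(r)$ be nonincreasing. Then for the objective $v+\Delta^{35Q}Z_1$ or its mirror image there is an interval satisfying (15) over which at least $(m-15)/(2d+1)$ polynomial arcs of degree at most $d$ are needed to follow the path.*

**Proof.** Use the construction for Case III in Lemma 2. By the additional assumption, the right-hand side of the estimate in (16) can be multiplied by $w^*/w$. For the arguments $w=hu$ in (14) we have $u\ge\Delta^{-2}/2$, so $w^*/w\le h_0/h$. Hence (12) and (14) hold with $\chi_i(h):=8\pi_ih_0/h^2$. Since $h_1=2^{12}/\Delta$, we get

$$
\Sigma_{1,a}\le8h_0/h_1^2=2^{-20}\qquad\text{for all } a.
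$$

The hypothesis on $KT$ in Theorem 1 was used only to find good indices, and here all $N$ indices are good. The rest of that proof yields $2N+1=m-15$ points with alternating signs. We conclude as in Theorem 2. ∎

**Remark 1.** The order in Theorem 2 is sharp. For the unweighted logarithmic barrier we have $y_iw_i=s$. Let dots denote derivatives with respect to $\ln s$. Then (4) gives

$$
\dot y_i/y_i+\dot w_i/w_i=1,\qquad\sum_i\dot y_i\dot w_i=0.
$$

These imply the familiar estimate $\sum_i(\dot w_i/w_i)^2\le m$. For $\Lambda\ge2$ the path can therefore be followed with $\lceil\sqrt m\,\ln(s_+/s_-)/\ln\Lambda\rceil$ segments. Newton's method attains the same order (cf. [10, 11]).

**Remark 2.** Along the central path of a self-concordant barrier with parameter $\vartheta$ one has $|\dot w_i/w_i|\le\sqrt\vartheta$. The universal barrier has $\vartheta=O(n)$ (cf. [10]). On our polyhedra its paths therefore need only $O(1)$ segments per halving of $s$. The factor $\sqrt m$ in (22) comes from assigning a separate function to each given constraint.

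**Remark 3.** The results concern the two-sided neighborhoods (3) and embeddings fixed before the objective is known. They do not cover methods that leave these neighborhoods, add further constraints, or update weights from the iterates as in [7]. The rescaling of constraints by current multiplier estimates proposed in [5, Remark 5] is of the last kind. Theorem 2 shows that, under our assumptions, no rescaling computed from the constraints alone can give a better worst-case order than the logarithmic barrier.
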